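# Instance-by-Instance Loss Bounds for Online Stochastic Generalized Assignment with a Known Arrival Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an instance-by-instance guarantee for the online stochastic generalized assignment problem with independent items, a known arrival order and any number of bins. Capacities are at least $k$. Sizes lie in $[0,1]$, are seen only after placement, and have variance at most $\sigma^2$ times their mean. Alaei, Hajiaghayi and Liaghat showed how to lose at most a $1/\sqrt k$ fraction of the offline optimum. Let $\alpha^*\le 1/\sqrt k$ be the smallest loss that any online algorithm, however slow, attains on the given instance. For every fixed $k$ we attain loss $\alpha^*+2\sigma/\sqrt k+O(\log k/k)$ in polynomial time. When $k$ is part of the input, we attain this bound plus $\varepsilon/\sqrt k$ in quasi-polynomial time, for every fixed $\varepsilon>0$.

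We also show that once $\sigma\sqrt k$ exceeds an absolute constant, polynomial-time algorithms cannot avoid a term of order $\sigma/\sqrt k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 1 Introduction

The generalized assignment problem (GAP) asks for a most valuable packing of items into bins, where the value and size of an item vary from bin to bin. It models job scheduling and ad allocation. Alaei, Hajiaghayi and Liaghat [2] introduced the following online version.

**Definition 1 (Online Stochastic GAP).** *Items arrive one at a time, each with an independent random type from a known distribution. For every bin, the type specifies a value and a size distribution. The algorithm sees the type and irrevocably places or discards the item. It learns the size only after placement. No size exceeds a $1/k$ fraction of the bin's capacity. The goal is to maximize the expected value placed.*

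Building on the magician's problem of Alaei [1], they gave a $(1-1/\sqrt k)$-competitive algorithm. It routes each item at random according to an expected linear program (LP), and a magician at each bin decides whether to admit it. For unit sizes, Jiang, Ma and Zhang [10] found the best ratio against this LP for every $k$. Aminian, Niazadeh and Nuti [4] recently gave a simple unit-size scheme with ratio about $1-\sqrt{2/(\pi k)}$. Yoshinaga and Kawase [16] studied hidden sizes without the large-capacity assumption.

Against the LP, a loss of order $1/\sqrt k$ is unavoidable in the worst case. However, independent routing also incurs it where it is avoidable. Take two bins of capacity $k$ and $2k$ items of unit size and value. Each of the first $k$ items is eligible for one random bin, and the last $k$ are eligible for both. An online algorithm can place every item. Any routing that ignores the past leaves an expected imbalance of $\Omega(\sqrt k)$, which no admission rule can repair.

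Computing the best online algorithm is difficult. Papadimitriou et al. [12] showed that it is PSPACE-hard to approximate within some constant, even for matching, where Braverman et al. [7] obtain a $0.678$-approximation. Vera and Banerjee [15] obtain bounded regret, with a bound that depends on the types and their probabilities. Cetin et al. [8] approximate online packing programs with bounded rewards and sparse columns, up to an additive error proportional to the number of items. To our knowledge, for an arbitrary number of bins, no polynomial or quasi-polynomial algorithm was known to obtain a $1-o(1/\sqrt k)$ fraction of the best online profit, even with unit sizes.

### 1.1 Our Contribution

As in [2], an algorithm has *loss factor* $\alpha$ if it earns a $1-\alpha$ fraction of the offline optimum in expectation. Let $\alpha^*$ be the smallest loss factor of any online algorithm on the given instance. Let $\sigma\in[0,1]$ be such that, given the type, every size has variance at most $\sigma^2$ times its mean. Here sizes are scaled to $[0,1]$, so $\sigma=1$ is always valid, and $\sigma=0$ means that types determine sizes. Let $N$ be the number of (item, type, bin) triples. Our main result is stated formally as Theorem 5.

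**Theorem.** *For online stochastic GAP with a known arrival order, there is an online algorithm with running time $N^{O(k^8)}$ and loss factor at most*
$$\alpha^*+\frac{2\sigma}{\sqrt k}+O\Big(\frac{\log k}{k}\Big)$$
*on every instance. For any $\varepsilon\in(0,1]$, the running time can be replaced by $N^{O(\varepsilon^{-2}\log N\log k)}$ at an additional loss of $\varepsilon/\sqrt k$.*

Thus uncertainty about types, which accounts for the whole loss in the example above, costs almost nothing beyond what the instance forces. Uncertainty about sizes is different. Theorem 6 shows that the term $\sigma/\sqrt k$ has the right order when $\sigma\sqrt k$ is large, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Unlike the algorithm of [2], ours needs the arrival order. It is also much slower, and its bound is smaller than $1/\sqrt k$ only when $k$ is large and $\alpha^*+2\sigma/\sqrt k<1/\sqrt k$. Corollary 1 combines the two guarantees.

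The algorithm has three parts, which draw on earlier ideas as follows.

- A *planner* runs a nearly optimal fractional policy. Our first planner combines Lagrangian methods for packing [14] with recursive simulation of gradient steps, an idea used by Cetin et al. [8]. A small reserve of capacity makes the recursion depth independent of $N$. Our second planner rests on the observation that fractional policies tolerate resampling of the past, so low-degree polynomials nearly suffice. The step from noise stability to low degree comes from learning theory [11]. Polynomial decision rules appear in [6].
- A *dispatcher* rounds the policy. It adapts the self-balancing walk of Alweiss, Liu and Sawhney [3] to many choices, with an error that does not depend on $N$.
- A *magician* at each bin absorbs the hidden sizes. The framework is that of [1, 2]. Our rule for opening boxes is different and exploits the variance bound.

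Approximation schemes against the best online policy were previously known for other constraints, such as laminar ones of constant depth [5].

## 2 Preliminaries

**Model.** Items $1,\dots,n$ arrive in this order. The types $T_i$ are independent and finitely supported, with $p_{it}=\Pr[T_i=t]>0$. In bin $j\in[m]$, item $i$ of type $t$ has value $v_{itj}\ge0$ and an independently drawn size $S_{itj}\in[0,1]$. This size has mean $s_{itj}$ and variance at most $\sigma^2s_{itj}$. Bin $j$ has integer capacity $c_j\ge k$, where $k\ge2$ is an integer. It can receive an item only while at least one unit remains.

An omitted type index means the realized type, as in $s_{ij}=s_{iT_ij}$. Running times count operations on real numbers and random draws at unit cost.

**Benchmark.** Let $OPT$ be the optimal expected profit when all types are known in advance, and let $ON$ be the optimal online profit. Thus $\alpha^*=1-ON/OPT$. The expected LP is
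$$\max\ \sum_{i,t,j}p_{it}v_{itj}z_{itj}\quad\text{s.t.}\quad\sum_{i,t}p_{it}s_{itj}z_{itj}\le c_j,\qquad\sum_jz_{itj}\le1,\qquad z\ge0.\tag{LP}$$
Its value $\overline{OPT}$ is at least $OPT$ [2, Theorem 1].

In designing the algorithm we assume $80\ln k<k\le n$ and that some value is positive. Otherwise either our bound is vacuous or it is optimal to give each item its most valuable bin. We also multiply the sizes in bin $j$ by $k/c_j$, so that all capacities equal $k$. This preserves the variance bound, and a bin with rescaled load at most $k-1$ may receive an item.

**Definition 2 (Fractional Policy).** *A fractional policy chooses $x_{ij}\ge0$ with $\sum_jx_{ij}\le1$, using only $T_1,\dots,T_i$ and private coins. Its value is $\mathrm{val}(x)=\mathbf E\sum_{i,j}v_{ij}x_{ij}$ and its loads are $L_j(x)=\sum_is_{ij}x_{ij}$. It is $\ell$-feasible if all loads are always at most $\ell$.*

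Let $F$ be the largest value of a $k$-feasible policy. Averaging over the coins shows that a deterministic policy $x^*$ attains it.

**Theorem 1.** $ON\le F$.

*Proof.* Let $Y_{ij}$ indicate that an online algorithm places item $i$ in bin $j$, and put $x_{ij}=\mathbf E[Y_{ij}\mid T_1,\dots,T_n]$. By independence, $x_{ij}$ depends only on $T_1,\dots,T_i$. The policy $x$ has the algorithm's value. Sizes are drawn after placement, so $L_j(x)=\mathbf E[\sum_iS_{ij}Y_{ij}\mid T_1,\dots,T_n]\le k$. ∎

**Penalties.** We next replace the capacity constraints by bounded penalties. Solve (LP) for the rescaled sizes *with every capacity set to 1*. Let $z$ be an optimal solution and $R$ its value. Duality and complementary slackness give $\pi_j,u_{it}\ge0$ with
$$v_{itj}\le u_{it}+\pi_js_{itj},\qquad \sum_j\pi_j+U=R,\qquad \sum_jv_{itj}z_{itj}\ge u_{it},\tag{1}$$
where $U=\sum_{i,t}p_{it}u_{it}$. The last inequality holds because $z_{itj}>0$ implies $v_{itj}\ge u_{it}$, and $u_{it}>0$ implies $\sum_jz_{itj}=1$.

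Put $w_{itj}=v_{itj}-u_{it}$. Setting a single variable to 1 is feasible, so $p_{it}v_{itj}\le R$, and hence $|p_{it}w_{itj}|\le R$. Define
$$\Phi_\ell(x)=U+\mathbf E\sum_{i,j}w_{ij}x_{ij}-\sum_j\pi_j\,\mathbf E\,(L_j(x)-\ell)^+ .$$
Since $\sum_jx^*_{ij}\le1$, we have
$$U+\mathbf E\sum_{i,j}w_{ij}x^*_{ij}\ge F.\tag{2}$$

**Lemma 1 (Reserve).** *We have $R\le2F$. For $\ell\ge0$, any fractional policy $x$ can be converted online into an $(\ell+\ln k+3)$-feasible policy of value at least $\Phi_\ell(x)-R/k$.*

*Proof.* The sum $\sum_{l<i}s_{lj}z_{lj}$ has independent terms in $[0,1]$ and mean at most 1. Its exponential has mean at most $e^{e-1}$, so the sum exceeds $\ln k+2$ with probability at most $1/k$. Set $z'_{ij}=0$ in that event, and $z'_{ij}=z_{ij}$ otherwise. The event is independent of $T_i$. Hence $z'$ is $(\ln k+3)$-feasible and has value at least $R-R/k$. This proves $R\le2F$.

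Let $x'_{ij}$ be the largest number in $[0,x_{ij}]$ that keeps the load of $x'$ in bin $j$ at most $\ell$. Then $\sum_is_{ij}(x_{ij}-x'_{ij})=(L_j(x)-\ell)^+$. Put $f_i=1-\sum_jx'_{ij}$ and output $x'_{ij}+f_iz'_{ij}$. This policy has the stated loads. By (1), its value is at least
$$\mathbf E\sum_{i,j}v_{ij}x'_{ij}+\mathbf E\sum_if_iu_i-\frac Rk=U+\mathbf E\sum_{i,j}w_{ij}x'_{ij}-\frac Rk .$$
Since $w_{ij}\le\pi_js_{ij}$, this is at least $\Phi_\ell(x)-R/k$. ∎

## 3 The Planner, the Dispatcher and the Magician

This section states the guarantees of the three parts. The planner nearly maximizes the penalized value.

**Theorem 2 (Planner).** *A fractional policy $x$ with $\Phi_{k+b}(x)\ge F-5R/k$ can be run online*

*(a) with $b=0$, in time $N^{O(k^8)}$;*

*(b) with $b=\varepsilon\sqrt k+3\ln k$, in time $N^{O(\varepsilon^{-2}\log N\log k)}$, for any $\varepsilon\in(0,1]$.*

*Proof.* See Section 5.

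The dispatcher receives fractions $x_{ij}$ and mean sizes $s_{ij}$ online. For each item it chooses $J_i\in\{0,\dots,m\}$, where $0$ means discarding.

**Definition 3 (Dispatcher).** *Let $B=128\ln k$. The dispatcher keeps a vector $Z\in\mathbb R^m$, initially zero. For item $i$, write $x_j=x_{ij}$ and $a_j=s_{ij}\mathbf e_j$ for $j\in[m]$, where $\mathbf e_j$ is the $j$-th unit vector. Put $x_0=1-\sum_{j\ge1}x_j$ and $a_0=0$. With sums over $0,\dots,m$, let*
$$d_j=a_j-\sum_lx_la_l,\qquad\Sigma=\sum_jx_jd_jd_j^{\top}.$$
*Let $h_j$ be $\langle d_j,Z\rangle/B$ clipped to $[-\frac12,\frac12]$. Choose $J_i=j$ with probability $q_j=x_j(1-h_j+\sum_lx_lh_l)$, and update*
$$Z\leftarrow(I-\Sigma/B)Z+\xi,\qquad\text{where }\xi=a_{J_i}-\sum_jq_ja_j.$$

The $q_j$ sum to 1 and satisfy $0\le q_j\le2x_j$. Let $M_{ij}=\sum_{l<i}s_{lj}\mathbf 1[J_l=j]$ be the total mean size sent to bin $j$ before item $i$.

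**Theorem 3 (Dispatcher).** *Suppose the input sequence is fixed in advance and $\sum_is_{ij}x_{ij}\le L\le k$ for all $j$. Then for every item $i$ and bin $j$,*
$$\Pr[J_i=j\text{ and }M_{ij}\le L+64\ln k+1]\ge(1-3/k)\,x_{ij}.$$

*Proof.* See Section 6.

The magician sees, one at a time, a sequence of boxes fixed in advance. Box $i$ hides an independent cost $X_i\in[0,1]$ and displays its mean $\mu_i$. We assume $\mathrm{Var}[X_i]\le\sigma^2\mu_i$. Let $Y_i$ indicate that the box is opened.

**Definition 4 ($\beta$-Cautious Magician).** *Let $\psi:\mathbb R\to(0,\infty)$ be the inverse of the decreasing function $y\mapsto\sigma^2/y+5\ln(1/y)$. For $\beta\in(0,1)$, put*
$$A=\frac{\sigma^2}\beta+5\ln\frac1\beta,\qquad H_i=A+\sum_{l<i}(\mu_l-Y_lX_l).$$
*The magician skips box $i$ with probability $\min\{1,\psi(H_i)\}$ and opens it otherwise.*

**Theorem 4 (Magician).** *Every box is opened with probability at least $1-\beta$. Box $i$ is opened only if $\sum_{l<i}Y_lX_l\le A+\sum_{l<i}\mu_l$.*

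*Proof.* See Section 6.

## 4 The Online Algorithm

Set $\beta=\sigma/\sqrt k+1/k$, so that $A\le\sigma\sqrt k+5\ln k$. Set $L=k-A-64\ln k-2$, which is positive because $k>80\ln k$.

**Definition 5 (Online Algorithm).** *Create a planner, a dispatcher, and one $\beta$-cautious magician per bin. When item $i$ arrives:*

1. *Obtain the planner's fractions and convert them by Lemma 1 with $\ell=k+b$.*
2. *Multiply them by $L/(k+b+\ln k+3)$ and pass them to the dispatcher. Let $j=J_i$.*
3. *If $j=0$ or $M_{ij}>k-A-1$, discard the item.*
4. *Otherwise show the magician of bin $j$ a box with cost $S_{ij}$. Place the item in bin $j$ if the box is opened, and discard it if not.*

**Theorem 5.** *In the model of Section 2, the algorithm earns at least $(1-\eta)\,ON$ in expectation, where*
$$\eta=\frac{2\sigma+\varepsilon}{\sqrt k}+\frac{80\ln k}{k}.$$
*Its loss factor is therefore at most $\alpha^*+\eta$. With planner (a), we have $\varepsilon=0$ and running time $N^{O(k^8)}$. With planner (b), any $\varepsilon\in(0,1]$ is allowed and the running time is $N^{O(\varepsilon^{-2}\log N\log k)}$.*

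*Proof.* Just before a placement, Theorem 4 bounds the bin's actual load by $A+M_{ij}\le k-1$. So every placement is legal.

By Theorem 2 and Lemma 1, the policy in step 1 has value at least $F-6R/k\ge(1-12/k)F$. Step 2 makes it $L$-feasible and loses at most an $(A+b+65\ln k+5)/k$ fraction of its value.

Condition on the types and the planner's coins. This fixes the dispatcher's input. Since $L+64\ln k+1=k-A-1$, Theorem 3 shows that each fractional assignment loses at most a $3/k$ fraction by the end of step 3.

Now condition also on the dispatcher's coins. Steps 1–3 never use realized sizes, so each magician faces a fixed sequence of independent costs. By Theorem 4, step 4 loses at most a $\beta$ fraction.

The total fraction of $F$ lost is at most
$$\frac{15}k+\beta+\frac{A+b+65\ln k+5}k\le\frac{2\sigma+\varepsilon}{\sqrt k}+\frac{73\ln k+21}k\le\eta .$$
Finally, $F\ge ON$ by Theorem 1, and $ON\le OPT$. ∎

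**Corollary 1.** *After $\mathrm{poly}(N)$ simulated runs of our algorithm, one can choose between it and the algorithm of [2] so that the loss factor is at most $\min\{1/\sqrt k,\ \alpha^*+\eta+8/k\}+2^{-N}$.*

*Proof.* The algorithm of [2] earns $\gamma\,\overline{OPT}$ with $\gamma=1-1/\sqrt k$ [2, proof of Theorem 4]. In particular $\overline{OPT}\le4\,OPT$. Our algorithm earns
$$P=\sum_{i,t,j}p_{it}v_{itj}\Pr[i\text{ is placed in }j\mid T_i=t].$$
Each coefficient $p_{it}v_{itj}$ is at most $\overline{OPT}$. By Hoeffding's inequality, $\mathrm{poly}(N)$ runs estimate all these probabilities within $1/(kN)$, except with probability $2^{-N}$. Use our algorithm if the resulting estimate of $P$ is at least $(\gamma+1/k)\overline{OPT}$. When the estimates are accurate, the chosen algorithm earns at least $\max\{\gamma\,\overline{OPT},\,P-2\,\overline{OPT}/k\}$. ∎

## 5 Analysis of the Planners

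We prove the two parts of Theorem 2 in turn. Both use the following bound for gradient ascent [17]. Let $\mathcal C$ be a closed convex set, let $y_1\in\mathcal C$, and let $y_{r+1}$ be the projection of $y_r+\kappa g_r$ onto $\mathcal C$. Then for any $\kappa>0$, any vectors $g_r$ and any $y\in\mathcal C$,
$$\sum_{r=1}^Q\langle g_r,y-y_r\rangle\le\frac{\|y-y_1\|^2}{2\kappa}+\frac\kappa2\sum_{r=1}^Q\|g_r\|^2.\tag{3}$$

### Part (a): layers of greedy policies

Let $W=k^3$, $Q=k^8$ and $K=n^2k^2$. The planner runs policies $x^1,\dots,x^Q$, called layers, and outputs their average $\bar x$. Write $L^r_j=L_j(x^r)$. Define prices by $\lambda^1_j=0$ and
$$\lambda_j^{r+1}=\lambda^r_j+\frac{2\pi_j}{W\sqrt Q}(L^r_j-k),\quad\text{clipped to }[0,2\pi_j].$$
The price $\lambda^r$ depends on the *final* loads of the lower layers, so layer $r$ has to forecast it.

**Definition 6 (Layers).** *When item $i$ arrives, layers $r=1,\dots,Q$ act in order.*

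1. *Layer $r$ makes $K$ independent simulations of layers $1,\dots,r-1$ on items $i+1,\dots,n$. Each simulation starts from their current loads and uses fresh types and coins. Let $\hat\lambda^r_{ij}$ be the average of the resulting values of $\lambda_j^r$.*
2. *Call a bin open if the current load of layer $r$ in it is at most $W-1$. The layer assigns the whole item to an open bin maximizing $w_{ij}-s_{ij}\hat\lambda^r_{ij}$, provided some open bin makes this quantity positive.*

The time $C_r$ needed to run $r$ layers satisfies $C_r\le(nK+1)(C_{r-1}+\mathrm{poly}(N))$. Hence $C_Q=N^{O(Q)}$.

The loads of the layers below $r$ form a Markov chain driven by fresh types and coins. So the conditional expectation $\bar\lambda^r_{ij}$ of $\lambda^r_j$, given everything up to and including item $i$, equals the mean of each sample in step 1. The samples lie in $[0,2\pi_j]$, which gives
$$\mathbf E|\hat\lambda^r_{ij}-\bar\lambda^r_{ij}|\le\pi_j/\sqrt K.$$

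The greedy choice and the bound $w_{ij}\le\pi_js_{ij}$ imply
$$\sum_j(w_{ij}-s_{ij}\hat\lambda^r_{ij})(x^r_{ij}-x^*_{ij})\ge-\sum_{j\text{ not open}}\pi_js_{ij}x^*_{ij}.$$
Sum over $i$. A bin that ever closes has $L_j^r\ge W/2$, and $L_j(x^*)\le k$. So the right side sums to at least $-(2k/W)\sum_j\pi_jL_j^r$.

Now take expectations. Replacing $\hat\lambda^r_{ij}$ by $\bar\lambda^r_{ij}$ changes the left side by at most $nR/\sqrt K=R/k$. Replacing $\bar\lambda^r_{ij}$ by $\lambda^r_j$ changes nothing, because $s_{ij}(x^r_{ij}-x^*_{ij})$ is determined by time $i$. Using (2) and $L_j(x^*)\le k$, we obtain
$$U+\mathbf E\sum_{i,j}w_{ij}x^r_{ij}-\mathbf E\sum_j\lambda^r_j(L^r_j-k)\ge F-\frac Rk-\frac2{k^2}\sum_j\pi_j\mathbf EL^r_j.\tag{4}$$

Since $|L_j^r-k|\le W$, applying (3) on $[0,2\pi_j]$ gives, for every outcome,
$$\frac1Q\sum_r\lambda_j^r(L_j^r-k)\ge2\pi_j(L_j(\bar x)-k)^+-\frac{2\pi_jW}{\sqrt Q}.$$
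This is trivial if $\pi_j=0$. Note that $W/\sqrt Q=1/k$.

Let $V=\sum_j\pi_j\mathbf E(L_j(\bar x)-k)^+$, so that $\sum_j\pi_j\mathbf EL_j(\bar x)\le kR+V$. Averaging (4) over $r$ gives
$$U+\mathbf E\sum_{i,j}w_{ij}\bar x_{ij}-2V\ge F-\frac{3R}k-\frac2{k^2}(kR+V).$$
As $2/k^2\le1$, it follows that $\Phi_k(\bar x)\ge F-5R/k$. ∎

### Part (b): policies of low degree

We view a deterministic policy as a map from type sequences $T$ to $\mathbb R^N$. Its coordinate $x_{itj}(T_{<i})$ is the fraction sent to bin $j$ if item $i$ has type $t$. The map takes values in
$$\mathcal P=\Big\{x\ge0:\ \sum_jx_{itj}\le1\text{ for all }i,t\Big\}.$$

Let $\delta=\varepsilon^2/(36\ln k)$. Obtain $\tilde T$ from $T$ by redrawing each type independently with probability $\delta$. Define the smoothed policy
$$y_{itj}(T_{<i})=\mathbf E[x^*_{itj}(\tilde T_{<i})\mid T].$$

**Lemma 2 (Smoothing).** $\Phi_{k+b}(y)\ge F-R/k$.

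*Proof.* Since $\tilde T$ and $T$ have the same law, $\mathbf Ey_{itj}=\mathbf Ex^*_{itj}$. By (1) and (2), it is enough to show $\mathbf E(L_j(y)-k-b)^+\le1/k$ for each bin $j$.

Put $f_i(t)=s_{itj}x^*_{itj}(\tilde T_{<i})\in[0,1]$. Then
$$\sum_if_i(\tilde T_i)\le k,\qquad L_j(y)=\mathbf E\Big[\sum_if_i(T_i)\,\Big|\,T\Big].$$
Let $\theta=3\ln k/b\le1$ and $g=4\delta\theta^2\le1$. Condition on $(T_{<i},\tilde T_{<i})$, and let $\mu$ be the conditional mean of $f_i(T_i)$. By convexity, $\mathbf Ee^{af_i(T_i)}\le1+\mu(e^a-1)$ for every real $a$. We bound the mean of
$$E_i=\exp\big(\theta f_i(T_i)-(\theta+g)f_i(\tilde T_i)\big)$$
in two cases.

*Case 1. Type $i$ is not redrawn.* The mean is at most $1-\mu(1-e^{-g})\le1-0.6g\mu$.

*Case 2. Type $i$ is redrawn.* Then $T_i$ and $\tilde T_i$ are independent, so the mean is at most
$$(1+\mu(e^\theta-1))(1+\mu(e^{-\theta}-1))\le1+\mu(e^\theta+e^{-\theta}-2)\le1+1.1\theta^2\mu.$$

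Since $\delta\le1/2$, the conditional mean of $E_i$ is at most $1-0.3g\mu+1.1\delta\theta^2\mu\le1$. Therefore $\mathbf E\prod_iE_i\le1$, and so $\mathbf E\exp(\theta\sum_if_i(T_i))\le e^{(\theta+g)k}$.

We have $gk\le\ln k$, $\theta b=3\ln k$ and $1/\theta\le k$. Jensen's inequality and $a^+\le e^{\theta a}/\theta$ now give
$$\mathbf E(L_j(y)-k-b)^+\le e^{gk-\theta b}/\theta\le1/k.\qquad∎$$

**Removing the constraints.** For $x\in\mathbb R^N$ define
$$\phi(x,T)=U+\sum_{i,t,j}p_{it}w_{itj}x_{itj}-\sum_j\pi_j\Big(\sum_is_{iT_ij}x_{iT_ij}-k-b\Big)^+.$$
For a policy $x$ we have $\mathbf E\phi(x(T),T)=\Phi_{k+b}(x)$, because $T_i$ is independent of $T_{<i}$. The function $\phi$ is concave in $x$ and $2R$-Lipschitz in each coordinate. It is therefore $\Lambda$-Lipschitz in the Euclidean norm, where $\Lambda=2R\sqrt N$. Put
$$G(x,T)=\phi(x,T)-\Lambda\,\mathrm{dist}(x,\mathcal P).$$
Then $G$ is concave, is $2\Lambda$-Lipschitz, and equals $\phi$ on $\mathcal P$. If $\Pi$ is the projection onto $\mathcal P$, then
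$$\phi(\Pi x,T)\ge G(x,T).\tag{5}$$

**Truncating the degree.** For each $i$, choose an orthonormal basis of the functions of $T_i$ that contains the constant 1. Products $\chi$ of these functions form an orthonormal basis of the functions of $T$. The degree of $\chi$ is its number of nonconstant factors. Smoothing multiplies the coefficient of $\chi$ by $(1-\delta)^{\deg\chi}$.

Let $d=\lceil\delta^{-1}\ln(4Nk)\rceil$. At most $D=(N+1)^d$ products have degree at most $d$. For a coefficient vector $c$, define $x^c_{itj}=\sum_\chi c_{itj\chi}\chi$, summing over the products of degree at most $d$ that involve only $T_{<i}$. The function $\Psi(c)=\mathbf E\,G(x^c(T),T)$ is concave.

Let $c^*$ consist of the corresponding coefficients of $y$. Since $0\le x^*_{itj}\le1$, Parseval's identity gives
$$\|c^*\|^2\le N,\qquad\mathbf E\|y-x^{c^*}\|\le\sqrt Ne^{-\delta d}.$$
By Lemma 2,
$$\Psi(c^*)\ge\Phi_{k+b}(y)-4RNe^{-\delta d}\ge F-2R/k.$$

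**Finding the coefficients.** Start at $c=0$ and make $Q=16N^2k^2D$ steps of unconstrained gradient ascent. Each step uses a supergradient of $c\mapsto G(x^c(T),T)$ for a fresh sample $T$. Its squared norm is at most $4\Lambda^2\sum_{\deg\chi\le d}\chi(T)^2$, which has mean at most $4\Lambda^2D$.

Let $\bar c$ be the average iterate, and use the step size $\kappa=\sqrt{N/(4\Lambda^2DQ)}$. Taking expectations in (3) and using concavity,
$$\Psi(c^*)-\mathbf E\Psi(\bar c)\le2\Lambda\sqrt{ND/Q}=R/k.$$

The planner outputs $\Pi x^{\bar c}$. The projection acts separately on each pair $(i,t)$, so this is an online policy. By (5), it satisfies $\Phi_{k+b}\ge F-3R/k$. The running time is polynomial in $N$ and $D$, and $d=O(\varepsilon^{-2}\log N\log k)$. This completes the proof of Theorem 2. ∎

## 6 Analysis of the Dispatcher and the Magician

*Proof of Theorem 3.* Each of $d_j$ and $\xi$ is a difference of two nonnegative vectors of norm at most 1, so it has norm at most $\sqrt2$. The matrix $\Sigma$ is deterministic and satisfies $0\preceq\Sigma\preceq I$. Given the past, $\xi$ has mean zero and
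$$\mathbf E[\xi\xi^\top]\preceq\sum_jq_jd_jd_j^\top\preceq2\Sigma.$$
In particular, $\mathbf EZ=0$ at all times.

We claim that at all times
$$\mathbf Ee^{\langle y,Z\rangle}\le e^{2B\|y\|^2}\qquad\text{whenever }\|y\|\le1/\sqrt2.\tag{6}$$
This holds initially. Since $e^a\le1+a+a^2$ for $|a|\le1$, the conditional mean of $e^{\langle y,\xi\rangle}$ is at most $e^{2y^\top\Sigma y}$. The vector $y'=(I-\Sigma/B)y$ satisfies $\|y'\|^2\le\|y\|^2-y^\top\Sigma y/B$. Applying (6) to $y'$ before the update therefore proves (6) for $y$ after it.

For any fixed vector $d$ with $\|d\|\le\sqrt2$, taking $y=\pm d/16$ gives
$$\mathbf E\exp\Big(\frac{\pm\langle d,Z\rangle-B/2}{16}\Big)\le e^{-B/64}=k^{-2}.$$
It follows that $\Pr[Z_j>B/2]\le k^{-2}$. Using $a^+\le16e^{a/16}$, it also follows that
$$\mathbf E\big|\langle d_j,Z\rangle/B-h_j\big|\le\frac{32}{Bk^2}\le\frac1{4k^2}.$$
Let $\bar q_j=x_j(1-\langle d_j,Z\rangle/B)$. Since $\mathbf EZ=0$ and $\sum_lx_ld_l=0$,
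$$\mathbf E\bar q_j=x_j,\qquad\mathbf E|q_j-\bar q_j|\le\frac{x_j}{2k^2}.\tag{7}$$

We have $-\Sigma Z/B=\sum_j(\bar q_j-x_j)a_j$, so the update can be rewritten as
$$a_{J_i}=\sum_jx_ja_j+(Z_{\rm new}-Z_{\rm old})+\sum_j(q_j-\bar q_j)a_j.$$
Sum coordinate $j$ of this identity over the items before $i$. The left side gives $M_{ij}$. On the right, the first term gives at most $L$ and the second telescopes to $Z_j$. By (7), the third has expected absolute value at most $L/(2k^2)\le1/(2k)$. Thus
$$\Pr[M_{ij}>L+B/2+1]\le k^{-2}+1/(2k)\le1/k.$$
This event is determined before $J_i$ is drawn, and $q_j\le2x_j$. The probability in the theorem is therefore at least $\mathbf Eq_j-2x_j/k\ge(1-3/k)x_j$. ∎

*Proof of Theorem 4.* A box is opened only if $\psi(H_i)<1$, that is, only if $H_i>\sigma^2\ge0$. This proves the second claim. For the first, it suffices to show that $\min\{1,\psi(H_i)\}$ is a supermartingale, since it starts at $\beta$.

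Let $\omega=\psi/(\sigma^2+5\psi)\in(0,1/5]$. Differentiation gives
$$\psi'=-\psi\omega,\qquad\omega'=-\omega^2(1-5\omega),\qquad\psi''\le2\psi\omega^2.$$
So the derivatives of $\ln\psi$ and $\ln\omega$ have absolute value at most $\omega\le 1/5$. On an interval $[z-1,z+1]$ we therefore have $\omega\le e^{1/5}\omega(z)$. Since $3e^{1/5}<4$, we also have $\psi''\le2\psi(z)\omega(z)^2e^{4\omega(z)}$ on that interval.

Condition on the past, let $z=H_i$, and evaluate $\psi$ and $\omega$ at $z$. If $\psi\ge1$, the supermartingale inequality is immediate. Otherwise the increment $\Delta=\mu_i-Y_iX_i\in[-1,1]$ satisfies
$$\mathbf E\Delta=\mu_i\psi,\qquad\mathbf E\Delta^2=\psi\mu_i^2+(1-\psi)\mathrm{Var}[X_i]\le\mu_i(\psi+\sigma^2)=\mu_i\psi\,\frac{1-4\omega}\omega.$$
By Taylor's theorem,
$$\mathbf E\psi(z+\Delta)-\psi\le\mu_i\psi^2\omega\big(e^{4\omega}(1-4\omega)-1\big)\le0.\qquad∎$$

## 7 Hardness of Hidden Sizes

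With hidden sizes, an algorithm can choose where to create variance. We show that this choice encodes three-dimensional matching, a problem also used for the hardness of offline GAP [9].

**Theorem 6.** *There are absolute constants $c_0,C_0>0$ with the following property. Fix an integer $k$ and a rational $\sigma\in(0,1]$ with $\sigma\sqrt k\ge C_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time online algorithm has loss factor at most $\alpha^*+c_0\sigma/\sqrt k$ on all instances with parameters $k$ and $\sigma$.*

*Proof.* By Petrank [13], there are constants $\varepsilon_0\in(0,1)$ and $B_0$ for which the following problem is NP-hard. We are given $\nu$ elements and a family of triples, with each element in at most $B_0$ triples. We must distinguish the *yes* case, in which some disjoint triples cover all elements, from the *no* case, in which any disjoint triples cover at most $(1-\varepsilon_0)\nu$ elements.

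**Construction.** Let $\rho\le\varepsilon_0/48$ be the reciprocal of an integer. We choose further constants in this order: a large integer $K$, a small $\theta>0$, a large integer $M\ge5$, and a large $C_0$. Put $h=\sigma/2$, and let $b$ be a multiple of $1/\rho$ in $[\theta h\sqrt k,\,2\theta h\sqrt k]$. Such a $b$ exists, and is as large as we wish, when $C_0$ is large.

Create $K$ *gadgets* for each triple, so that there are $\Gamma\le KB_0\nu$ in total. A gadget has a *main bin* of capacity $k+Mb$ and a *side bin* of capacity $2k$. All types are deterministic, and the items arrive as follows.

1. For each gadget in turn, $2k$ *risky* items arrive, followed by $2k$ *safe* items. In the side bin, each has size 1 and value $M$. In the main bin, a safe item has size $\frac12$ and value $M$. There a risky item has size $\frac12\pm h$, with a uniformly random sign, and value $M+\kappa$, where $\kappa=(1-\rho)h^2/(2b)$.
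2. For each element, $\rho b$ *element items* arrive. They have size 1 and value $M$ in the main bin of any gadget whose triple contains the element.
3. For each gadget, $2Mb$ *fillers* arrive. In its main bin, the $l$-th filler has size 1 and value $2M-l/b$.

Every other placement has size 1 and value 0. The variance bound holds because $h^2\le\sigma^2/2$.

Put $g(y)=2My-y^2/2$. The best $by$ fillers of a gadget have total value between $bg(y)-M$ and $bg(y)$. Put $V_0=4kM+\frac32M^2b$.

Fix an online algorithm and a gadget. Let $\tau$ be the number of the gadget's risky items placed in its main bin. Let $bZ$ be the sum of $\frac12-S$ over their sizes $S$. This sum is a martingale with at most $2k$ steps, each equal to $0$ or $\pm h$. Therefore
$$\mathbf EZ=0,\qquad b^2\,\mathbf EZ^2=h^2\,\mathbf E\tau,\qquad\mathbf E\Big[\kappa\tau+b\Big(MZ-\frac{Z^2}2\Big)\Big]=-\frac{\rho b}2\mathbf EZ^2.\tag{8}$$

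**The no case.** Let $\hat Z$ be $Z$ clipped to $[-M,M]$. Azuma's inequality gives $\Pr[|Z|>z]\le2e^{-\theta^2z^2/4}$. We may thus choose $M$ so that, for every algorithm,
$$\mathbf E(Z-\hat Z)^2\le\frac{\rho\varepsilon_0}{4KB_0}.$$

Suppose the main bin earns value from $r$ risky or safe items, $\rho ba$ element items and $by$ fillers. The gadget's profit is at most
$$4kM-M(2k-r)^++\kappa\tau+M\rho ba+bg(y).$$
The capacity of the main bin implies
$$(2k-r)/2+b(M+Z)-\rho ba-by\ge0.$$
Add $\lambda=M-\hat Z\in[0,2M]$ times this quantity to the profit bound. The terms involving $r$ have a nonpositive sum, and $g(y)-\lambda y\le(M+\hat Z)^2/2$. So the profit is at most
$$V_0+\kappa\tau+b\Big(MZ-\frac{Z^2}2\Big)+\frac b2(Z-\hat Z)^2+\rho ba\hat Z.$$
Use (8) and $a\hat Z-Z^2/2\le a^2/2$, and sum over the gadgets. The expected total profit is at most
$$\Gamma V_0+\frac{\rho b}2\Big(\mathbf E\sum_{\text{gadgets}}a^2+\frac{\varepsilon_0\nu}4\Big).$$

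The sum $\sum a^2$ is convex in the fractions in which the elements are split among gadgets. It is therefore largest when each element goes wholly to at most one gadget. Each assigned element then contributes the value $a\le3$ of its gadget. The gadgets with $a=3$ have disjoint triples, so $\sum a^2\le(3-\varepsilon_0)\nu$. Hence
$$ON\le\Gamma V_0+\frac{\rho b\nu}2\Big(3-\frac{3\varepsilon_0}4\Big).\tag{9}$$

**The yes case.** A *trial* in a gadget places risky items in the main bin until $Z\ge3$, or $Z\le-\rho$, or the risky items run out. It *succeeds* if $Z\ge3$.

For each triple of the cover, run trials in its gadgets until one succeeds. In all other gadgets take $\tau=0$. In every gadget, send the remaining risky items and $\tau$ safe items to the side bin, and send the remaining safe items to the main bin. A successful gadget also receives all $3\rho b$ items of its three elements. Finally, fill each main bin with its best fillers. Since $-1\le Z\le4$ and $M\ge5$, these placements are legal.

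In one trial, $Z$ has mean zero and lies in $[-\rho-1/b,\,3+1/b]$. For large $C_0$ this gives
$$\mathbf EZ^2\le(\rho+1/b)(3+1/b)\le\rho(3+\rho).$$
By (8) and Markov's inequality, the risky items run out with probability at most $\mathbf E\tau/(2k)\le2\theta^2$. Since $\mathbf EZ=0$, the success probability is at least
$$\frac{\rho}{3+\rho+1/b}-2\theta^2\ge\frac\rho{3+2\rho},$$
for small $\theta$ and large $C_0$. So the sum of $\mathbf EZ^2$ over the gadgets of one triple is at most $(3+\rho)(3+2\rho)$. We choose $K$ so that one of the trials succeeds with probability at least $1-\rho$.

Let $I$ indicate success in a gadget. The room left for fillers is $b(M+Z-3\rho I)$, and they earn at least $bg(M+Z-3\rho I)-3M$. The gadget's profit is therefore at least
$$V_0-3M+\kappa\tau+b\Big(MZ-\frac{Z^2}2\Big)+I\rho b\Big(3Z-\frac{9\rho}2\Big).$$
By (8), beyond $V_0-3M$ per gadget, each of the $\nu/3$ triples of the cover earns in expectation at least
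$$\rho b\Big[(1-\rho)\Big(9-\frac{9\rho}2\Big)-\frac{(3+\rho)(3+2\rho)}2\Big]\ge\rho b\Big(\frac92-18\rho\Big).$$
Take $C_0$ so large that $3M\Gamma\le\rho b\nu\varepsilon_0/8$. Since $12\rho\le\varepsilon_0/4$,
$$ON\ge\Gamma V_0+\frac{\rho b\nu}2\Big(3-\frac{\varepsilon_0}2\Big).\tag{10}$$

**Conclusion.** The bounds (9) and (10) differ by $\rho b\nu\varepsilon_0/8=\Omega(\nu\sigma\sqrt k)$. Every assignment has value $O(\nu k)$. For small $c_0$, an algorithm with loss factor at most $\alpha^*+c_0\sigma/\sqrt k$ thus comes within half this gap of $ON$. Estimating its expected profit from $O(k/\sigma^2)$ simulated runs distinguishes the two cases with probability at least $2/3$. ∎
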